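# The Optimal Range Reduction in Line Searching for Convex Functions with a Sharp Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Den Boef and den Hertog proved that the objective gap of a univariate convex function can be halved with every two function evaluations. We determine the best possible reduction when the minimum is sharp. Let $\kappa$ be the ratio of the Lipschitz constant to the rate of linear growth at the minimizer. For $\kappa$ bounded away from 1 and $\ln\kappa=o(n)$, the smallest gap that a deterministic method can guarantee with $n$ exact function values is
$$\left(\Big(\frac54+o(1)\Big)\frac{\ln\kappa}{n}\right)^{n/2}.$$
We attain this bound with a method that needs neither $n$ nor $\kappa$. On every convex function with known finite slope bounds, sharp or not, the same method keeps a linear rate that can be set arbitrarily close to that of golden section.

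**Keywords:** convex optimization, line search, sharp minimum, minimax rate.

## 1 Introduction

In a line search with expensive function evaluations, one wants to know how good a solution can be guaranteed after $n$ of them. For a convex function, the evaluations yield a lower bound on the minimum. The difference between the best value found and this bound is called the *range of uncertainty*, and we denote it by $\Delta_n$.

Den Boef and den Hertog [1, Theorem 2] showed that their triangle section method halves this range with every two evaluations, so that $\Delta_n\le2^{-\lfloor n/2\rfloor}\Delta_0$. Orseau and Hutter [8] proved a corresponding guarantee for the interval containing the minimizer. For that interval, Fibonacci search is optimal among unimodal functions (Kiefer [4]), and convexity does not improve its worst case (Witzgall [10]).

Faster convergence is known under further assumptions. Lemaréchal and Mifflin [5] obtain superlinear convergence using subgradients. Mifflin and Strodiot [6] obtain better than linear convergence from function values, for certain piecewise twice continuously differentiable functions. Closest to our work is that of Wang, Chen and Xia [9]. They seek the root of a concave function with slopes bounded away from zero and infinity, using values and supergradients, and place the minimax error between $(c/n)^n$ and $(C/n)^n$. We use the same basic mechanism: slow progress consumes slope, and only a bounded amount of slope is available. In our problem, however, two branches of the function are unknown, and a function value need not reveal to which branch it belongs.

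In this paper we present the *offset secant method*. We assume only convexity and initial bounds on the slopes. If the slopes at the minimizer are within a factor $\kappa$ of these bounds, the method achieves
$$\Delta_n\le\left(\Big(\frac54+o(1)\Big)\frac{\ln\kappa}{n}\right)^{n/2}\Delta_0 ,$$
provided that $\kappa$ is bounded away from 1 and $\ln\kappa=o(n)$. The average factor for two evaluations thus drops from $1/2$ to about $5\ln\kappa/(4n)$. We prove that no deterministic method can improve the exponent $n/2$ or the constant $5/4$. Every piecewise-linear convex function with a unique minimizer has a finite $\kappa$. This includes the bus and buffer cost function of [1] when its minimizer is unique.

Some restriction of this kind is necessary, as our lower bound shows that only linear convergence can be guaranteed for all convex functions. For these we retain $\Delta_n\le\tau^{(1-\gamma)n-2}\Delta_0$, where $\tau=(\sqrt5-1)/2$ and $\gamma>0$ can be chosen freely. For $\gamma=0.02$ and $n\ge8$ this is below $2^{-n/2}\Delta_0$. All our bounds are cumulative. Unlike [1], we do not claim a reduction for each individual pair of evaluations.

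Section 2 bounds the range by means of two lines. Section 3 describes the method and derives its guarantees, and Section 4 proves the matching lower bound. Section 5 concludes.

## 2 Range bounds from two lines

Let $f$ be continuous and convex, and write $f[x,y]=(f(y)-f(x))/(y-x)$. A *frame* is a quadruple $(a,b,P,Q)$ with $P,Q\ge0$ such that $f(a)$ and $f(b)$ are known, $[a,b]$ contains a minimizer, and
$$-P\le f[x,y]\le Q\qquad(a\le x<y\le b).$$
A Lipschitz constant and the two endpoint values give a frame. So do five evaluated points $x_1<\dots<x_5$ of which $x_3$ has the lowest value, namely $(x_2,x_4,-f[x_1,x_2],f[x_4,x_5])$.

We start from a frame $(a_0,b_0,P_0,Q_0)$ with $P_0,Q_0>0$, take $[a_0,b_0]$ as the domain, and count evaluations from there. The range $\Delta_n$ is the best value known after $n$ evaluations minus the infimum of $\min g$. Here $g$ runs over all convex functions consistent with the initial frame and the evaluations.

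On a frame, $f$ lies above the lines $\ell(x)=f(a)-P(x-a)$ and $r(x)=f(b)+Q(x-b)$. They meet at some $c\in[a,b]$. Any frame deduced from the data therefore bounds the range by
$$\min\{P(c-a),\,Q(b-c)\}\le H:=(b-a)\frac{PQ}{P+Q}.\tag{1}$$
We call $H$ the *height* of the frame. If $a=b$ or $PQ=0$, the minimum is known and the search stops.

For the initial frame, $\Delta_0$ equals the left side of (1), since $\max\{\ell,r\}$ is consistent with the data. Suppose that $f(a_0)\ge f(b_0)$, the other case being symmetric. No minimizer lies to the left of $a'=a_0+(f(a_0)-f(b_0))/P_0$. We spend the first evaluation at $a'$. This gives the *trimmed frame* $(a',b_0,P_0,Q_0)$, whose height is exactly $\Delta_0$.

We call $f$ *$\kappa$-sharp* if it has a minimizer $x^*$ with
$$f(x)-f(x^*)\ge\frac1\kappa\max\{P_0(x^*-x),\,Q_0(x-x^*)\}\quad\text{for all }x.\tag{2}$$

Below, $\Lambda$ plays the role of $\ln\kappa$. We fix an arbitrary $\Lambda_0>0$ and always assume $\Lambda\ge\Lambda_0$. The symbol $o(1)$ denotes a quantity that tends to zero as $n/\Lambda\to\infty$, uniformly in $f$ and $\Lambda$, and $o(n)$ means $n\cdot o(1)$.

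Both bounds will measure the remaining slope by
$$G(P,Q)=\min\{4P+Q,\;P+4Q\}.$$
Both also rest on the following relation between slope and displacement.

**Lemma 1.** *Let lines $\ell$ and $r$ with slopes $-P$ and $Q$ meet at $c$, and let $u=c-A\ge0$. Turn $\ell$ about its point above $A$ until its slope is $-P'$, where $-Q<P'\le P$. Then the intersection moves to the right by $\delta u$, where $\delta=(P-P')/(P'+Q)$. The mirror image holds for $r$.*

*Proof.* At $c$ the new line exceeds $r$ by $(P-P')u$. This difference decreases at rate $P'+Q$. □

## 3 The offset secant method

Kelley's cutting-plane method [3] evaluates at the intersection of the two lines, as does the rule for piecewise-linear functions in [1, Section 3.3]. We evaluate at a small offset from the intersection. The new point then lies on the intended branch, unless one of the slopes has decreased noticeably. The method consists of *runs*, each of which turns a frame into a smaller one. We analyse one run in Section 3.1, combine runs in Section 3.2, and add a safeguard in Section 3.3.

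### 3.1 Reduction in a single run

A run has an integer *level* $j\ge64$, which determines
$$\eta=2^{-j},\qquad K=j^2,\qquad\varepsilon=\eta/K^2 .$$
Note that $\eta K^4\le2^{-16}$. The run starts from a frame $(a,b,P^\circ,Q^\circ)$ of width $W=b-a$ and positive height. After a reflection we may assume $P^\circ\le Q^\circ$.

During the run we replace $f$ by the frame's line $\ell$ to the left of $a$, and by its line $r$ to the right of $b$. The resulting function is convex on $\mathbb R$ and has all its minimizers in $[a,b]$. Its values outside $[a,b]$ are known, but we count them as evaluations anyway.

The run maintains points $A<B$, a line $\ell$ of slope $-P$ through $(A,f(A))$, and a line $r$ of slope $Q$ through $(B,f(B))$. The lines meet at $c$, and we put $u=c-A$ and $v=B-c$. The run also maintains two numbers $U$ and $V$. Initially the lines are those of the frame, $A=c-W$, $B=c+W$, and $U=V=W$.

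**Offset secant strategy.**

- If $V\le U/K^2$, make a *left step*. Put $\xi=\varepsilon U+2\eta V$, evaluate at $x=c-\xi$, and let $P'=-f[A,x]$. If $P'<P^\circ/(1+\eta)$, the run *fails*. Otherwise accept the step: put $\delta=(P-P')/(P'+Q)$, and replace $A,P,U$ by $x,P',\xi+\delta U$.
- If $V>U/K^2$, make a *right step*. Put $\xi=\varepsilon V+2\eta U$, evaluate at $x=c+\xi$, and let $Q'=f[x,B]$. If $Q'<Q^\circ/(1+\eta)$, the run *fails*. Otherwise accept the step: put $\delta=(Q-Q')/(P+Q')$, and replace $B,Q,V$ by $x,Q',\xi+\delta V$.

The run *succeeds*, and ends, after $K$ accepted steps. We first check that the steps are well defined.

**Lemma 2.** *Each left step has $x\in(A,c)$, and each right step has $x\in(c,B)$. The numbers $\delta$ of the accepted steps are nonnegative and sum to at most $\eta$. The numbers $U$ and $V$ never increase, and*
$$U/(4K^2)\le u\le U,\qquad V/(4K^2)\le v\le V .$$
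*Moreover, $f\ge\ell$ on $[A,\infty)$ and $f\ge r$ on $(-\infty,B]$.*

*Proof.* We use induction on the steps. A left step has $\xi\le3\varepsilon U\le3\eta K^2U$. A right step has $U<K^2V$, and hence $\xi\le3\eta K^2V$. The rest of the argument is symmetric, so we consider a left step.

Since $3\eta K^2<1/(4K^2)$, we have $x\in(A,c)$. Suppose that the step is accepted. From $f(x)\ge\ell(x)$ we get $\delta\ge0$. The new $\ell$ extends a chord ending at $x$, so it lies below $f$ on $[x,\infty)$. Each $\delta$ is the decrease of $P+Q$ divided by the new value of $P+Q$. As $P+Q\ge(P^\circ+Q^\circ)/(1+\eta)$, these numbers sum to at most $\eta$.

The new $U$ is at most $(3\eta K^2+\eta)U\le U$. By Lemma 1, the new $u$ is $\xi+\delta u$, which does not exceed the new $U$, while $v$ decreases by $\delta u$.

For the lower bounds, note that $\xi\ge\varepsilon U$, so the new $U$ is at most $(1+K^2)\xi\le2K^2\xi$. The new $u$ is at least $\xi$. The right steps before the next left step decrease it by at most $\eta V\le\xi/2$ in total. Hence $u\ge U/(4K^2)$ throughout that period. Before the first left step we have $u\ge(1-\eta)W$. The same reasoning applies to $v$. □

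When a run fails, one more evaluation certifies that a slope has decreased.

**Lemma 3.** *After a failure, one additional evaluation gives a half-line that contains a minimizer and has an evaluated endpoint. Either all chord slopes on it are at least $-P'$, for a known $P'$ with $0\le P'\le P^\circ/(1+\eta)$, or they are all at most $Q'$, for a known $Q'$ with $0\le Q'\le Q^\circ/(1+\eta)$.*

*Proof.* By symmetry, let a left step fail at $x=c-\xi$. Evaluate at $x'=c-\xi/2$.

If $f(x')\le f(x)$, then $[x,\infty)$ contains a minimizer. Its chord slopes are at least $f[A,x]=-P'$, and $-P'\le f[x,x']\le0$.

Otherwise $(-\infty,x']$ contains a minimizer, and its chord slopes are at most $Q':=f[x',B]>0$. We have $f(x')\ge\ell(x')=r(x')+(P+Q)\xi/2$ and $\xi/2\ge\eta v$. Therefore
$$Q'\le Q-(P+Q)\frac{\xi/2}{v+\xi/2}\le\frac{Qv}{v+\xi/2}\le\frac{Q^\circ}{1+\eta}.\qquad\square$$

A *cycle* is an accepted left step followed directly by an accepted right step. Let $\hat A,\hat B,\hat P,\hat Q,\hat U$ be the values at the *beginning* of the last cycle of the run, or the initial values if there is no cycle. The last cycle found a point to the right of $\hat A$ with value below $f(\hat A)$, and a point to the left of $\hat B$ with value below $f(\hat B)$. So in either case $[\hat A,\hat B]$ contains all minimizers. By Lemma 2, its chord slopes lie in $[-\hat P,\hat Q]$ and its length is at most $2\hat U$.

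The *output frame* has interval $[\hat A,\hat B]\cap[a,b]$ and slopes $\hat P,\hat Q$. After a failure we also intersect with the half-line of Lemma 3 and use the smaller slope that it provides.

**Lemma 4.** *Let a run of level $j$ use $m$ evaluations. Let $W,G$ and $W',G'$ be the width and the value of $G$ for its input and output frames. Then there are positive numbers $t_1,\dots,t_m$ with*
$$\frac{W'}{W}\le2^{\,6j+60m(\log_2j)^2/j}\prod_{i=1}^m\sqrt{t_i},\qquad\sum_{i=1}^mt_i\le\frac54(1+\eta)\ln\frac G{G'}+\frac{5\eta}K .$$

*Proof.* Put $z=V/U$. The first step is a right step, and every accepted right step leaves $z\ge2\eta$. A subsequent accepted left step multiplies $U$ by at most $3\varepsilon+\eta\le2\eta$ and so leaves $z\ge1$. Thus left steps are never consecutive. We call an accepted right step *extra* if it is not part of a cycle. We follow the quantity
$$\varphi=U\sqrt{z+K\eta}.$$

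1. *A cycle.* Let its steps have the numbers $\delta_L$ and $\delta_R$. It starts with $2\eta\le z\le K^{-2}$. Put
$$\lambda=\varepsilon+2\eta z+\delta_L\in[\varepsilon,\,3\varepsilon+\delta_L],\qquad\mu=\varepsilon+\delta_R .$$
The cycle replaces $U$ by $\lambda U$ and $z$ by $z'=(\mu/\lambda)z+2\eta$. Since $\mu/\lambda\le K^2+1$, we get $z'\le2K^2z\le2$. Also,
$$z'+K\eta\le(1+2/K)\max\{1,\mu/\lambda\}\,(z+K\eta).$$
Hence $\varphi$ is multiplied by at most
$$(1+1/K)\max\{\lambda,\sqrt{\lambda\mu}\}\le(1+1/K)(\lambda+\mu/4).\tag{3}$$

2. *An extra step.* By induction it starts with $K^{-2}<z\le2$. It ends with $z'\le2(\varepsilon+\eta)+2\eta\le5\eta$, so the next step is a left step. It multiplies $\varphi$ by at most $\sqrt{(K+5)\eta K^2}\le K^3\sqrt\varepsilon$.

If $k$ cycles separate two successive extra steps, then $5\eta(2K^2)^k>K^{-2}$. For $j\ge64$ this gives $k\ge j/(10\log_2j)$. So the number of extra steps is $E\le1+10m(\log_2j)/j$.

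Call the steps before the last cycle *confirmed*. At most six evaluations are unconfirmed: the last cycle, one extra step, two steps of an unfinished cycle, and the evaluation of Lemma 3. To both steps of a confirmed cycle assign $t_i=\lambda+\mu/4$. To every other evaluation assign $t_i=\varepsilon$.

Initially $\varphi\le2W$. After the confirmed steps, $W'\le2\hat U\le2\varphi/\sqrt{K\eta}$. There are at most $K/2$ cycles, so the factors $1+1/K$ in (3) have product at most 2. Consequently
$$\frac{W'}W\le8(K\eta)^{-1/2}\,\varepsilon^{-3}K^{3E}\prod_i\sqrt{t_i}.$$
The binary logarithm of the factor before the product is at most $3.5j+18\log_2j+60m(\log_2j)^2/j$. As $18\log_2j\le2j$, the first claim follows.

Since $P^\circ\le Q^\circ$, we have $G=4P^\circ+Q^\circ\le\frac52(P^\circ+Q^\circ)$. Also $G'\le4\hat P+\hat Q$. Summing over the confirmed cycles gives
$$\sum\Big(\delta_L+\frac{\delta_R}4\Big)\le(1+\eta)\frac{4(P^\circ-\hat P)+(Q^\circ-\hat Q)}{4(P^\circ+Q^\circ)}\le\frac58(1+\eta)\frac{G-G'}G\le\frac58(1+\eta)\ln\frac G{G'} .$$
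The sum of the $t_i$ is at most twice this amount plus $4\varepsilon m$. The second claim now follows from $m\le K+1$. □

### 3.2 Reduction over many runs

The *offset secant method* starts from the trimmed frame at level 64. Each run takes the output of the previous run as its input. After a success the level rises by one. After a failure it falls by one, unless it is already 64. The *current frame* is the output of the last finished run.

The next theorem applies to every convex function, because its condition concerns only slopes that the method observes.

**Theorem 1.** *Let $\Lambda\ge\Lambda_0$. Suppose that after $n$ evaluations the current frame has $P\ge e^{-\Lambda}P_0$ and $Q\ge e^{-\Lambda}Q_0$. Then its height satisfies*
$$H_n\le\left(\Big(\frac54+o(1)\Big)\frac\Lambda n\right)^{n/2}\Delta_0\qquad(n/\Lambda\to\infty).$$
*If $f$ is $\kappa$-sharp, the condition on the slopes holds for all $n$ with $\Lambda=\ln\kappa$.*

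*Proof.* Let $S_j$ and $F_j$ count the finished runs of level $j$ that succeed and fail, respectively. A failure at level $j$ divides $PQ$ by at least $1+2^{-j}$, so $\sum F_j2^{-j}\le4\Lambda$. Moves between levels $j$ and $j+1$ alternate in direction, so $F_{j+1}\le S_j\le F_{j+1}+1$. Hence
$$\sum_j(S_j+F_j)2^{-j}\le12\Lambda+1 .\tag{4}$$

Fix $i\ge64$, and call a finished run *high* if its level exceeds $i$. Since $\sum j^2S_j\le n$, the levels of the high runs sum to at most
$$\sum_{j\ge i}(2j+1)S_j\le3n/i .\tag{5}$$

Let the high runs use $n'$ evaluations. By (4), the other finished runs use at most $(i^2+1)2^i(12\Lambda+1)$ evaluations. Reaching a level requires a success at every lower level, so all levels are $O(n^{1/3})$. An unfinished run thus uses $O(n^{2/3})$ evaluations. For fixed $i$ we conclude that
$$(n-n')\ln(n/\Lambda)=o(n).\tag{6}$$

No run increases the width or a slope, and $\ln G$ decreases by at most $\Lambda$ in total. By Lemma 4 and (4), the numbers $t$ of all high runs sum to at most
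$$T=\tfrac54(1+2^{-i})\Lambda+5(12\Lambda+1)/i^2 .\tag{7}$$
Lemma 4, (5) and the inequality of arithmetic and geometric means give
$$\frac{H_n}{\Delta_0}\le2^{(18+60(\log_2i)^2)\,n/i}\Big(\frac T{n'}\Big)^{n'/2}.$$
By (6), the last factor is at most $(T/n)^{n/2}e^{o(n)}$. Letting first $n/\Lambda$ and then $i$ tend to infinity proves the bound.

Now let $f$ be $\kappa$-sharp. If the input frame of a run has $P^\circ\ge P_0/\kappa$ and $Q^\circ\ge Q_0/\kappa$, then the extended function used in that run satisfies (2) on $\mathbb R$. The output value of $P$ is either $P^\circ$ or $-f[x,y]$ for some $x<y\le x^*$. In the latter case $-f[x,y]\ge-f[x,x^*]\ge P_0/\kappa$. The same argument applies to $Q$, and induction completes the proof. □

### 3.3 General convex functions

If the slopes decrease quickly, many runs fail. We therefore combine the method with golden section, following the familiar practice of safeguarding a fast method by a reliable one (see Brent [2]).

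Fix $\gamma\in(0,1)$. Both methods start from the trimmed frame and use only their own evaluations.

**Safeguarded strategy.** Give evaluation number $t\ge2$ to the offset secant method if

- (i) that method has made at most $\gamma t/2-1$ evaluations since trimming, or
- (ii) its current frame has height at most $e^{-2t/\gamma^2}\Delta_0$.

Otherwise give it to golden section.

**Theorem 2.** *For fixed $\gamma$, the safeguarded strategy has the following properties.*

*(a) For every convex $f$ with an initial frame and every $n$, we have $\Delta_n\le\tau^{(1-\gamma)n-2}\Delta_0$.*

*(b) Uniformly over all $\kappa$-sharp $f$ with $\ln\kappa\ge\Lambda_0$,*
$$\Delta_n\le\left(\Big(\frac54+o(1)\Big)\frac{\ln\kappa}n\right)^{n/2}\Delta_0\qquad(n/\ln\kappa\to\infty).$$

*(c) For each fixed $f$ that is $\kappa$-sharp for some $\kappa$, we have $n\,\Delta_n^{2/n}\to0$.*

*Proof.* (a) If (ii) holds at some $t\in[\gamma n/2,n]$, then $\Delta_n\le e^{-n/\gamma}\Delta_0\le\tau^n\Delta_0$. Otherwise each of (i) and (ii) accounts for at most $\gamma n/2$ evaluations, so golden section receives $m\ge(1-\gamma)n-1$ of them. Its interval, together with the slopes $P_0,Q_0$, is a frame of height at most $\tau^{m-1}\Delta_0$.

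(b) Put $\Lambda=\ln\kappa$. By (i), the offset secant method has made more than $\gamma t/2-2$ evaluations before evaluation $t$. Theorem 1 then shows that (ii) holds for all $t\ge C\Lambda$, with $C$ depending only on $\gamma$ and $\Lambda_0$. So golden section receives at most $C\Lambda$ evaluations. Losing these changes the bound of Theorem 1 by a factor $e^{o(n)}$.

(c) Here $\Lambda$ is fixed, and $\ln G$ decreases to a finite limit. Given $\zeta>0$, it decreases by at most $\zeta$ after some run. In the proof of Theorem 1, omit the finitely many earlier runs from the high runs. Then (6) still holds, and the first term of (7) can be replaced by $\frac54(1+2^{-i})\zeta$. The bounded number of golden section evaluations does not affect $\limsup n\Delta_n^{2/n}$. Letting $i\to\infty$ bounds this limit superior by $\frac54\zeta$, and $\zeta$ was arbitrary. □

Golden section can be replaced by any other method, including triangle section. Parts (b) and (c) are unaffected. In place of (a), the same proof bounds $\Delta_n$ by the larger of $e^{-n/\gamma}\Delta_0$ and the range of that method after $\lceil(1-\gamma)n\rceil-1$ evaluations.

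## 4 A lower bound for deterministic strategies

We construct a difficult function while answering the queries of a given method, in the manner of the resisting oracles of Nemirovsky and Yudin [7]. Section 4.1 describes single answers, Section 4.2 groups them into episodes, and Section 4.3 keeps the two slopes in balance.

### 4.1 Single answers

We maintain a convex piecewise-linear function on $[0,1]$. On an interval $[A,B]$ it equals $\max\{\ell,r\}$, where the lines have slopes $-P$ and $Q$ and meet at $c\in(A,B)$. Outside $(A,B)$ its values are final, and all answered queries lie there. Initially the function is $|x-\frac12|-\frac12$ and $[A,B]=[0,1]$.

The *position* is the pair $(u,v)=(c-A,B-c)$. We can decrease either entry at any time by moving $A$ or $B$ along its line. We can also turn $\ell$ about $A$ so as to decrease $P$, or turn $r$ about $B$ so as to decrease $Q$, as long as $c$ stays in $(A,B)$. These operations preserve convexity and all final values.

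The *left cost* of a turn is the decrease of $P$ divided by the value of $P+Q$ before the turn. The *right cost* is defined likewise with $Q$. Section 4.3 will ensure that $P$ and $Q$ stay positive.

We measure each query $x$ from the current $c$. Lemma 1 provides two answers.

- $\mathsf L(\alpha,p)$, for $0\le\alpha<v$ and $0<p\le u$, is available if $x\le\alpha-p$. Turn $\ell$ until $c$ has moved to $\alpha$, and move $A$ to $\alpha-p$. The new position is $(p,v-\alpha)$, and the left cost is at most $\alpha/u$.
- $\mathsf R(\beta,q)$, for $0\le\beta<u$ and $0<q\le v$, is the mirror image. It is available if $x\ge q-\beta$. The new position is $(u-\beta,q)$, and the right cost is at most $\beta/v$.

We use two consequences.

**(C1)** From $(p,q)$ or $(q,p)$ with $p\le q$, one query leads to $(p/3,p/3)$ at cost at most $p/q$. Indeed, in position $(p,q)$ we use $\mathsf R(2p/3,p/3)$ if $x\ge-p/3$, and $\mathsf L(0,p/3)$ otherwise.

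**(C2)** For $0<h\le\frac12$, two queries lead from $(s,s)$ to $(hs/3,hs/3)$ at total cost at most $3h$. Use $\mathsf L(hs,hs)$ or $\mathsf R(hs,hs)$, and then (C1).

The third kind of answer exploits the absence of derivatives. It postpones the decision to which branch a value belongs.

**Lemma 5.** *Let $\rho>0$, $20\rho v\le u\le v$ and $-3\rho v\le x\le0$. Then $x$ and the next query can be answered at total cost at most $4\rho$, so that the position becomes $(\rho u,u/5)$ or $(u/5,\rho u)$.*

*Proof.* Put $J=P+Q$ and return $y=\ell(x)+\rho uJ$. Then $y-r(x)=(\rho u+|x|)J$.

If the next query is at most $x$, turn $\ell$ through $(x,y)$ and move $A$ to $x$. This costs $\rho u/(u-|x|)\le2\rho$. Otherwise turn $r$ through $(x,y)$ and move $B$ to $x$. This costs $(\rho u+|x|)/(v+|x|)\le4\rho$. In both cases the next query lies outside the new open interval.

The lines now differ at $x$ by at least $\rho uJ$, so the new $c$ is at distance at least $\rho u$ from $x$. A cost $e\le\frac12$ corresponds to $\delta=e/(1-e)\le2e$ in Lemma 1. Hence the other entry of the position is at least $v-4\rho u$ in the first case and $u-8\rho v$ in the second. Both exceed $u/5$. □

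### 4.2 Episodes

An *episode* is a sequence of answers leading from a position $(s,s)$ to a position $(s',s')$. We say that an episode of $k$ queries has *rates* $(e_L,e_R)$ if its total left and right costs are at most $(e_L+2\sigma)\rho k$ and $(e_R+2\sigma)\rho k$. Here $\sigma$ and $\rho$ are the parameters of the next lemma.

**Lemma 6.** *Fix $\sigma\in(0,\frac14]$, and let $\rho$ be sufficiently small. There is a $k_{\max}=O(\ln(1/\rho))$ such that we can play either of the following episodes, with $k\le k_{\max}$ and $s'\ge(1-\sigma)^k\rho^{k/2}s$:*

*(a) an episode with rates $(\frac14,1)$ or $(1,\frac14)$, whichever we choose;*

*(b) an episode with rates $(0,\frac12)$ or $(\frac12,0)$, depending on the queries.*

*Proof.* Put $m=\lceil6/\sigma\rceil$, $M=3(3m)^m$ and $\theta=\sigma^2/M^2$. Let $N$ be the least integer with $\rho4^N>\theta$, and put $k_{\max}=2N+2m+1$. Define
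$$u_j=(\rho/2)^js,\qquad v_j=\tfrac12\big((2\rho)^j+(\rho/2)^j\big)s .$$
Then $u_j\le v_j\le4^ju_j$ and $v_j\ge\rho^js$. In particular, $\rho v_j\le\theta u_j$ for $j<N$.

(a) By symmetry it suffices to obtain the rates $(\frac14,1)$. Round $j=0,\dots,N-1$ starts in position $(u_j,v_j)$ and answers two queries, $x$ and $x'$. There are three cases.

1. $x<-3\rho v_j$. Answer with $\mathsf L(0,3\rho v_j)$. If $x'\ge-\sigma\rho v_j$, answer with $\mathsf R((1+\sigma)\rho v_j,\rho v_j)$, and end the episode with $s'=\rho v_j\ge\rho^{j+1}s$. This has right cost at most $(1+\sigma)\rho$. Otherwise answer with $\mathsf L(0,\sigma\rho v_j)$ and *escape*, as described below.

2. $-3\rho v_j\le x\le0$. Apply Lemma 5 and escape.

3. $x>0$. Answer with $\mathsf R(2\rho v_j,2\rho v_j)$. This has right cost at most $2\rho$ and leaves $u\ge(1-2\theta)u_j$. If $x'>\sigma\rho u_j$, answer with $\mathsf R(0,\sigma\rho u_j)$ and escape. Otherwise answer with $\mathsf L((\frac12+\sigma)\rho u_j,u_{j+1})$, at left cost at most
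$$(\tfrac12+\sigma)\rho/(1-2\theta)\le(\tfrac12+2\sigma)\rho .$$
Since $2\rho v_j-(\frac12+\sigma)\rho u_j\ge v_{j+1}$, we reach position $(u_{j+1},v_{j+1})$.

Every escape starts after $2j+2$ queries, from a position $(p,q)$ or $(q,p)$ with $\sigma\rho u_j\le p\le5\rho q$. It consists of (C1) followed by $m$ applications of (C2) with $h=\rho/m$, and costs at most $8\rho$. The episode then ends with $k=2j+2m+3$ and
$$s'=\frac{p\rho^m}M\ge\sqrt\theta\,2^{-j}\rho^{j+m+1}s\ge\rho^{k/2}s .$$
The escape and a possible use of Lemma 5 together cost at most $12\rho\le\sigma\rho k$.

If we reach $(u_N,v_N)$, we reduce this position to $(\rho v_N,v_N)$. This is possible because $\rho4^N\le4\theta\le1$. We then apply (C1), at right cost at most $\rho$. Now $k=2N+1$ and
$$s'=\rho v_N/3\ge\tfrac16\sqrt\theta\,\rho^{k/2}s .$$
As $N\to\infty$ for $\rho\to0$, we have $\frac16\sqrt\theta\ge(1-\sigma)^k$ for small $\rho$.

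Apart from Lemma 5, each round costs at most $(\frac12+2\sigma)\rho$ on the left and $2\rho$ on the right. Adding the costs gives the stated rates.

(b) After a reflection, the first query has $x\le0$. Play round 0, in which only cases 1 and 2 can then occur. Without an escape, $k=2$ and the only cost is at most $(1+\sigma)\rho$ on the right. With an escape, the total cost is at most $\sigma\rho k$. □

### 4.3 Balancing the slopes

Episodes of type (b) are cheaper, but the method can direct their cost to one side. We use type (a) to restore the balance. Measured by $G$, both types have the same worst-case cost, since $4\cdot\frac14+1=4\cdot\frac12$.

Let $\mathcal F_\kappa$ be the class of convex 1-Lipschitz functions on $[0,1]$ that have a minimizer $x^*$ with $f(x)-f(x^*)\ge|x-x^*|/\kappa$ for all $x$. These are the $\kappa$-sharp functions for the frame $(0,1,1,1)$.

**Theorem 3.** *Let $\Lambda=\ln\kappa\ge\Lambda_0$. Consider any deterministic method that knows $n$, $\kappa$, $f(0)$ and $f(1)$, makes $n$ function evaluations, and returns a point $\hat x\in[0,1]$. Then some piecewise-linear $f\in\mathcal F_\kappa$ satisfies*
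$$f(\hat x)-\min f\ge\left(\Big(\frac54-o(1)\Big)\frac\Lambda n\right)^{n/2}\qquad(n/\Lambda\to\infty).$$

*Proof.* Fix $\sigma\in(0,\frac14]$, and put
$$\rho=\frac{\Lambda}{(\frac45+6\sigma)n},\qquad d=\rho k_{\max}.$$
Both tend to zero. Treat $\hat x$ as query $n+1$, and complete the last episode with arbitrary queries. This gives at most $n+k_{\max}$ queries in total.

At the start of an episode let $J=P+Q$. If $|P-Q|\le dJ$, play type (b). Otherwise play type (a), with rate 1 on the side of the larger slope. Afterwards, turn the lines further until $P$ and $Q$ have decreased during the episode by exactly
$$(e_L+2\sigma)\rho kJ\quad\text{and}\quad(e_R+2\sigma)\rho kJ .$$
By Lemma 1, these last turns move $c$ by $O(d)s'$. So the next episode can start with a common entry of at least $(1-\sigma)^{2k}\rho^{k/2}s$.

We claim that $|P-Q|\le2dJ$ between episodes. This holds initially, and an episode decreases $J$ by at most $3\rho kJ\le3dJ$. Type (b) leaves $|P-Q|\le\frac32dJ\le2d(1-3d)J$. Type (a) preserves the order of $P$ and $Q$ and decreases $|P-Q|$ by $\frac34\rho kJ$, while $2dJ$ decreases by at most $6d\rho kJ$. This proves the claim for small $d$. In particular, both slopes remain positive.

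An episode of type (a) decreases $G$ by exactly $(2+10\sigma)\rho kJ$. One of type (b) decreases each of $4P+Q$ and $P+4Q$ by at most this amount. Moreover,
$$G=\tfrac52J-\tfrac32|P-Q|\ge(\tfrac52-3d)J .$$
For small $d$, every episode therefore decreases $\ln G$ by at most $(\frac45+5\sigma)\rho k$.

Initially $G=5$. At the end, $\min\{P,Q\}=(G-|P-Q|)/5\ge(1-d)G/5$. Hence
$$-\ln\min\{P,Q\}\le(\tfrac45+5\sigma)\rho(n+k_{\max})+2d=\Lambda-\sigma\rho n+O(d)\le\Lambda ,$$
where we used $\rho n\ge\Lambda_0/3$. So the final function belongs to $\mathcal F_\kappa$, and it agrees with all answers.

Its minimizer is $c$, and $\hat x$ lies outside $(A,B)$. Since the initial position was $(\frac12,\frac12)$,
$$f(\hat x)-f(c)\ge\frac1{2\kappa}\big((1-\sigma)^4\rho\big)^{(n+k_{\max})/2}=\big((1-\sigma)^4\rho\big)^{n/2}e^{-o(n)} .$$
Here we used $\Lambda=o(n)$ and $k_{\max}\ln(1/\rho)=O(\ln^2n)$. Letting $\sigma\to0$ completes the proof. □

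**Corollary 1.** *Let $E_n(\kappa)$ be the infimum, over deterministic methods using $n$ function values, of the worst-case objective error on $\mathcal F_\kappa$. If $\ln\kappa\ge\Lambda_0$ and $n/\ln\kappa\to\infty$, then*
$$\frac{n\,E_n(\kappa)^{2/n}}{\ln\kappa}\longrightarrow\frac54 .$$
*The same holds with the range of uncertainty in place of the objective error.*

*Proof.* The error of the best evaluated point is at most $\Delta_n$, and $\Delta_0\le\frac12$. Now apply Theorems 2(b) and 3. □

The condition $\ln\kappa=o(n)$ is necessary for a guarantee that is better than linear. Indeed, $\mathcal F_\kappa$ grows with $\kappa$. So if $\ln\kappa\ge\beta n$ for a fixed $\beta>0$, Theorem 3 gives $E_n(\kappa)\ge e^{-O(n)}$.

## 5 Conclusion

We have determined, up to a factor $e^{o(n)}$, how far a deterministic method can reduce the range of uncertainty of a $\kappa$-sharp convex function with $n$ function values, for $\kappa$ bounded away from 1 and $\ln\kappa=o(n)$. The optimal average factor for two evaluations is asymptotically $5\ln\kappa/(4n)$. The safeguarded offset secant method attains it without knowing $n$ or $\kappa$, and converges linearly on all convex functions with an initial frame.

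The superlinear bounds are asymptotic and assume exact arithmetic. Our parameters were chosen to keep the proofs short, so these bounds take effect only for very large $n$, and we make no claim about practical performance. It remains to find practical parameters, and to determine the optimal constants for randomized methods and for methods that use subgradients.
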